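# The Eigenvalue Spread of Echo State Networks: An Exact Exponent for Random Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

An echo state network (ESN) is trained by linear regression on the states of a fixed random reservoir, so the difficulty of training is governed by the correlation matrix of those states. Experiments show that this matrix has an enormous eigenvalue spread. We determine the spread for Gaussian tanh reservoirs with $N$ neurons, any limiting spectral radius $\rho<1$, and random binary inputs of any fixed strength. With overwhelming probability, the $n$th eigenvalue equals $n^{-\gamma}N^{o(1)}$ simultaneously for all $1\le n\le N$. In particular, the spread is $N^{\gamma+o(1)}$. The exponent is given exactly by a subcritical branching process. The theorem concerns the finite network, with the same weights reused at every step, and reaches eigenvalues far smaller than the error of the infinite-width approximation.

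**Index Terms**—Branching process; condition number; echo state networks; eigenvalue spread; random matrix theory; smallest singular value

## I. Introduction

Echo state networks [1], [2] model nonlinear systems by driving a large random recurrent network with an input signal and fitting a linear readout to its states. The eigenvalues of the state correlation matrix determine how fast gradient training converges and how many directions of the reservoir survive regularization. The ratio of the largest eigenvalue to the smallest is called the *eigenvalue spread*.

Understanding this spread is among Jaeger's "reservoir riddles" [3]. Lukoševičius and Jaeger [4] report values of $10^{12}$ and more, and report that the alternative topologies tested did not significantly improve it. That observation motivated Zhang, Miller, and Wang [5] to apply random matrix theory to ESNs. They described the eigenvalues and singular values of the *weight* matrix and found a factor of two between the necessary and sufficient conditions for echo states. The spread in [4], however, belongs to the *state correlation* matrix, which depends on the weights through the entire nonlinear dynamics.

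Several neighboring problems have been studied. For linear systems, the corresponding Gramian is typically exponentially ill-conditioned [6], [7]. Wide nonlinear reservoirs are approximated by recurrent kernels [8], [9]. Kernels of deep networks have Hermite expansions [10], which Liang and Tran-Bach [11] interpreted as branching processes. Paquette, Xiao, and Zhu [12] showed that one random polynomial layer preserves the exponent of a power law already present in its data. These results do not give the spread of a finite nonlinear reservoir. In particular, the kernel approximation has error of order $N^{-1/2}$, while most of the eigenvalues in question lie below $N^{-1}$.

This paper makes three contributions. First, we identify an exponent $\gamma$ by adding parity marks to the branching process of [11]. Second, we show that the finite reservoir obeys the upper bound $n^{-\gamma}N^{o(1)}$ throughout its spectrum. Third, we prove the matching lower bound, including for the last eigenvalue. The proofs use Gaussian conditioning [13], [14] and the distinction between compressible and incompressible vectors [15]. Standard concentration and net estimates can be found in [16].

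Section II specifies the model, and Section III states the theorem. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. ESN Formulation

### A. The Random Reservoir

Fix $0<\rho<1$ and $\sigma>0$. The network is

$$x(t+1)=\tanh\big(Wx(t)+b\,u(t+1)\big),\qquad x(0)=0. \tag{1}$$

The entries $W_{ij}\sim\mathcal N(0,\rho^2/N)$ and $b_i\sim\mathcal N(0,\sigma^2)$ are independent. Thus $W$ is the Gaussian reservoir of [5, Th. 7]. The inputs are independent uniform signs.

For a word $v$ of signs, $T_v(x)$ is the state reached from $x$ by reading $v$. The *age* of a letter is the number of letters read after it. We write $\chi_A(v)$ for the product of the letters with ages in $A$, and $vv'$ for the letterwise product of two words.

### B. Definition of the Eigenvalue Spread

With $W$ and $b$ held fixed, let

$$\Sigma=N^{-1}\,\mathbb E_u\big[x(t)x(t)^T\big]$$

have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The spread is $\lambda_1/\lambda_N$. The observation time is any $t$ with $\log^2N\le t\le\sqrt N$. When $\rho<1/2$, every $t\ge\log^2N$ is allowed, as is the stationary state.

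### C. Conventions

Put $\langle x,y\rangle=x^Ty/N$ and $|x|=\langle x,x\rangle^{1/2}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\mathrm{sv}_i$ denote the Euclidean or operator norm, the Frobenius norm, and the $i$th largest singular value. The projections onto a subspace $E$ and its complement are $P_E$ and $P_E^\perp$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. For example, $\|W\|\le3$ and $|b|\le2\sigma$ w.o.p. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\varepsilon Y$ w.o.p. for every $\varepsilon>0$.

These estimates will be uniform in deterministic parameters such as input words. They can therefore be intersected over polynomially many words. For larger families, Markov's inequality shows that w.o.p. they hold outside a superpolynomially small fraction of the words. Constants $c,C>0$ may change from line to line.

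## III. A Branching Process and the Eigenvalue Law

### A. The Exponent

Let $z$ be standard normal. The variance map $Q\mapsto\sigma^2+\rho^2\,\mathbb E\tanh^2(\sqrt Qz)$ has derivative

$$\rho^2\,\mathbb E\big[(\tanh'^2+\tanh\tanh'')(\sqrt Qz)\big]\in[0,\rho^2].$$

Let $Q$ be its unique fixed point, and set

$$q=\mathbb E\tanh^2(\sqrt Qz),\quad \theta=\frac{\rho^2q}{Q},\quad \alpha_r(Q)=\mathbb E\tanh^{(r)}(\sqrt Qz),\quad \pi_r=\frac{Q^r\alpha_r(Q)^2}{r!\,q}.$$

The Hermite expansion shows that $\pi$ is a probability law with finite moments of all orders.

Since $\tanh x=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega/2)\,d\omega$, the coefficient $\alpha_r$ vanishes for even $r$. For odd $r$,

$$|\alpha_r(Q)|=\int_0^\infty\frac{\omega^re^{-Q\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega>0 .$$

Differentiation and integration by parts give, for every $Q>0$,

$$\alpha_r'=\tfrac12\alpha_{r+2},\qquad |\alpha_{r+2}|\le (r+1)|\alpha_r|/Q. \tag{2}$$

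Consider a population with one ancestor in generation 0. Each individual has $r$ *slots* with probability $\pi_r$. Each slot independently holds a child with probability $\theta$ and a *mark* otherwise. The mean number of children is

$$m=\rho^2\,\mathbb E\tanh'(\sqrt Qz)^2<\rho^2 .$$

Let $Y_t$ be the size of generation $t$, let $\tau$ be the last nonempty generation, and let $V$ be the total number of slots. Let $S$ be the set of generations whose individuals hold an odd total number of marks. For $0<s\le1$, define

$$Z_{k,t}(s)=\sum_{A\subseteq[k,t)}\Pr\big(S\cap[k,t)=A,\ Y_t>0\big)^s,\qquad \Psi(s)=\lim_{t\to\infty}\frac1t\log Z_{0,t}(s). \tag{3}$$

**Lemma 1**—

1. All moments of $V$ are finite, and $cm^t\le\Pr(Y_t=1)\le\Pr(Y_t>0)\le m^t$. For every $A\subseteq[0,t)$, we have $\Pr(S\cap[0,t)=A,\ 1\le Y_t\le2)\ge c^t$.
2. For $k\le t\le L$,
$$Z_{k,t}\le Z_{0,t},\qquad Z_{k,L}\ge cm^{s(L-t)}Z_{k,t},\qquad Z_{k,L}\ge cm^{sk}Z_{0,L-k}.$$
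3. The limit $\Psi$ exists, is Lipschitz and strictly decreasing, and has a unique zero $s_*\in(0,1)$.

*Proof:* 1) Induction on $r$ gives $\mathbb EY_t^r\le C_rm^t$, and Minkowski's inequality then bounds the moments of $V$. The second moment method and Markov's inequality give $\Pr(1\le Y_t\le C)\ge cm^t$. A bounded nonempty population becomes a single individual in one step with probability bounded below.

For the last assertion, note that $\pi_1,\pi_3>0$. From population 1 or 2, either parity of marks can therefore be produced while the population stays in $\{1,2\}$.

2) Refining a partition increases the sum of the $s$th powers of its probabilities. This gives the first inequality. For the second, also require one individual of generation $t$ to have descendants in generation $L$. For the third, restrict to $Y_k=1$.

3) Define $Z'_t$ like $Z_{0,t}$, but with $Y_t=1$. This sequence is supermultiplicative, so it has an exponential growth rate.

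Fix $\varepsilon>0$. For large $t$, the event $Y_t>e^{\varepsilon t}$ carries at most half of each probability in $Z_{0,t}$, by part 1. From at most $e^{\varepsilon t}$ individuals, exactly one remains after a suitable $t'=O(\varepsilon t)$ further generations with probability at least $(\theta\pi_1)^{t'}/2$. Hence $Z'_t\le Z_{0,t}\le e^{O(\varepsilon t)}Z'_{t+t'}$, and the limit exists.

All $2^t$ probabilities in $Z_{0,t}$ lie in $[c^t,m^t]$. The difference quotients of $\Psi$ therefore lie in $[\log c,\log m]$. Finally, $\Psi(0+)=\log2$ and $\Psi(1)=\log m<0$. ∎

Define $\gamma=1/s_*$. Hölder's inequality gives $\Psi(s)\le(1-s)\log2+s\log m$, so

$$\gamma\ge1+\log_2(1/m)>1+2\log_2(1/\rho). \tag{4}$$

### B. The Eigenvalue Law

**Theorem 1 (Eigenvalue Law)**—*For every $\varepsilon>0$, with overwhelming probability,*

$$N^{-\varepsilon}n^{-\gamma}\le\lambda_n\le N^{\varepsilon}n^{-\gamma}\qquad\text{for all }1\le n\le N .$$

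*In particular, the eigenvalue spread is $N^{\gamma+o(1)}$.*

**Corollary 1 (Training Curve)**—*Let the target be $a_*^Tx/\sqrt N$, with $a_*$ an independent standard Gaussian vector. Train the readout from zero by gradient descent with unit step on half the mean square error. W.o.p., the mean square error after $T$ steps, averaged over $a_*$, is $T^{-(1-1/\gamma)}N^{o(1)}$ for all $1\le T\le N^{\gamma-\varepsilon}$.*

*Proof:* The error equals $\sum_n\lambda_n(1-\lambda_n)^{2T}$, which is at most $\sum_n\min(\lambda_n,1/T)$. For the lower bound, keep the indices between $N^{\varepsilon'}T^{1/\gamma}$ and twice that number, with $\varepsilon'$ arbitrarily small. ∎

**Remark**—By [5], the singular value condition for echo states is asymptotically $\rho<1/2$. By (4), it forces $\gamma>3$.

## IV. Why the Eigenvalues Decay

We cut the input history into a bounded number of blocks, each of length a small multiple of $\log N$. Within one block, all relevant quantities are much larger than $N^{-1/2}$, so the kernel approximation has small *relative* error. Renormalizing after each block lets us multiply these estimates.

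### A. Exploring a Gaussian Matrix

An *exploration of length $d$* is a procedure that knows $b$ and queries $d$ products $Wy$, choosing each $y$ from the previous answers. Let $E$ be the span of the queried vectors.

By rotation invariance, $WP_E^\perp$ is distributed, given the answers, as $\widetilde WP_E^\perp$ for an independent copy $\widetilde W$ [13], [14]. If products $W^Ty$ are also queried, on vectors spanning $U$, the same holds for $P_U^\perp WP_E^\perp$.

**Lemma 2**—*Consider an exploration of length $1\le d\le3\sqrt N$.*

1. *W.o.p., $|Wy|\le\sqrt\rho\,|y|$ for all $y\in E$. Also, $\|Wy\|_\infty\prec\sqrt d\,|y|$ uniformly on $E$.*
2. *Let $r\le\sqrt N$. Let $F:\mathbb R^r\to[-1,1]$ range over a fixed family of $N^{O(r)}$ functions with Lipschitz constants $N^{O(1)}$. Simultaneously for all $F$, all signs $u_j$, and all $y_j\in E$ with $|y_j|\le N$,*
$$\frac1N\sum_iF\big(((Wy_j+bu_j)_i)_{j\le r}\big)=\mathbb EF(h)+O_\prec\big(\sqrt{rd/N}\big),$$
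*where $h$ is centered Gaussian with covariance $\rho^2\langle y_j,y_{j'}\rangle+\sigma^2u_ju_{j'}$.*

*Proof:* Orthonormalize the queries in order, padding if necessary. Their images under $W/\rho$, together with $b/\sigma$, form a standard Gaussian $N\times(d+1)$ matrix. Its operator norm and row norms give part 1. For part 2, apply Hoeffding's inequality to its rows, and take a net of size $N^{O(rd)}$ for the coordinates of the $y_j$. ∎

Put $t_0=\lceil\log^2N\rceil$. By part 1, restarting (1) from zero $t_0$ steps before the observation changes $\Sigma$ by less than any power of $N$. When $\rho<1/2$, this holds for all observation times, since w.o.p. $\|W\|$ is bounded by a constant below 1. We may thus take $t=t_0$.

A *long state* is a state reached from zero by a word of length between $t_0/2$ and $2t_0$.

### B. The Recurrent Kernel

By Lemma 2, the triple $g=(|x|^2,|x'|^2,\langle x,x'\rangle)$ of two trajectories follows a deterministic Gaussian recursion, up to a small error. Gaussian integration by parts shows that the one-step map has bounded derivatives of every order on the cone of such triples. Its Jacobian is triangular, with diagonal entries in $[0,\rho^2]$. Errors therefore do not accumulate, and each derivative of the iterates is bounded uniformly in the number of steps.

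For words $v,v'$ of length $L$, let $K_{v,v'}(g)$ be the resulting inner product. If an exploration of length $d$ computes both trajectories, and $|x|,|x'|\prec1$, then

$$\langle T_v(x),T_{v'}(x')\rangle=K_{v,v'}(g)+O_\prec\big(\sqrt{d/N}\big). \tag{5}$$

Let $Q_t,Q'_t$ be the preactivation variances at age $t$. By Mehler's formula, the step at that age sends $g_3$ to

$$\sum_r\alpha_r(Q_t)\alpha_r(Q'_t)\,(\rho^2g_3+\sigma^2v_tv'_t)^r/r!.$$

Iterating gives

$$K_{v,v'}(g)=q\,\mathbb E\bigg[\chi_{S\cap[0,L)}(vv')\Big(\frac{g_3}q\Big)^{Y_L}\prod\frac{\alpha_r(Q_t)\alpha_r(Q'_t)}{\alpha_r(Q)^2}\bigg]. \tag{6}$$

The product runs over the individuals in generations $t<L$, and $r$ is the individual's number of slots.

Squared norms converge geometrically to $q$. Hence two long states, with histories $u,u'$ extended arbitrarily into the past, satisfy

$$\langle x,x'\rangle=q\,\mathbb E\chi_S(uu')+O_\prec(N^{-1/2}). \tag{7}$$

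If their last $\kappa$ letters agree, then $|x-x'|^2\prec m^\kappa+N^{-1/2}$.

### C. One Block

Fix a small $\zeta>0$, and put

$$\ell=\lceil\zeta\log N\rceil,\qquad k=\lceil\zeta\ell\rceil,\qquad s=s_*+\zeta,\qquad\beta=1/s>1 .$$

Constants in expressions such as $N^{C\zeta}$ and $C^\ell$ do not depend on $\zeta$. We take $\zeta$ small after choosing those constants, and then take $N$ large.

A *block* consists of a free word $w$ of length $\ell$, followed by a fixed *separator* $v$ of length $\kappa$, where $k\le\kappa=O(\ell)$. Its map is $B_w=T_v\circ T_w$, and its length is $L=\kappa+\ell$. For $A\subseteq[\kappa,L)$, define the weights

$$\mu_A=\mathbb E\big[m^{(L-\tau)_+};\,S\cap[\kappa,L)=A\big],\qquad \nu_A=\begin{cases}\Pr(S\cap[\kappa,L)=A),&A\ne\emptyset,\\ m^\kappa,&A=\emptyset.\end{cases}$$

They lie between $c^L$ and $(\kappa+1)m^\kappa$. Splitting according to $\tau$ gives

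$$\sum_A\mu_A^s\le(\kappa m^L)^s+2\sum_{t=\kappa}^Lm^{s(L-t)}Z_{\kappa,t},\qquad \sum_A\nu_A^s\le m^{\kappa s}+2\sum_{t=\kappa}^LZ_{\kappa,t}.$$

Since $\Psi(s)<0$, Lemma 1 supplies $\varepsilon_0=\varepsilon_0(\zeta)>0$ such that

$$\sum_A\mu_A^s\prec Z_{\kappa,L}\prec N^{-\varepsilon_0},\qquad \sum_A\nu_A^s\prec N^{-\varepsilon_0},\qquad m^k\prec N^{-\varepsilon_0}. \tag{8}$$

Suppose an exploration computes a vector $y$. Let $y^{(i)}$ be the result of the same computation with row $i$ of $W$ replaced by zero. This modified computation is also an exploration of $W$, and its result is independent of row $i$. Applying Lemma 2 to the two explorations together gives

$$|(Wy)_i|\prec|y^{(i)}|+\sqrt d\,|y-y^{(i)}|. \tag{9}$$

Call $y$ *regular* if

$$d=O(N^{1/50}),\qquad |y|\prec1,\qquad \max_i|y-y^{(i)}|\prec N^{-1/8}.$$

Then $\|Wy\|_\infty\prec1$ and $\|Wy^{(i)}\|_\infty\prec1$.

For a long state, the contraction in Lemma 2 gives $|x-x^{(i)}|\prec N^{-1/2}$. Consequently, if two long states share their last $\kappa=O(\ell)$ letters, their difference divided by $m^{\kappa/2}$ is regular.

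For a nonempty family $\mathcal A$ of subsets of $[\kappa,L)$, let $\Pi_{\mathcal A}$ project functions of $w$ onto the span of $\{\chi_A:A\in\mathcal A\}$. Write $\mu(\mathcal A)$ and $\nu(\mathcal A)$ for the total weights.

**Lemma 3**—*Let $p$ be a long state and let $y_1,\dots,y_r$ be regular, with $r\ge1$ fixed.*

1. *For any word $v'$ of length $O(\ell)$, every fixed partial derivative of $a\mapsto T_{v'}(p+\sum_ja_jy_j)$ is regular, uniformly in $a\in[-1,1]^r$.*
2. *For every $w$, the vector $\mu(\mathcal A)^{-1/2}\,\Pi_{\mathcal A}\,\mathrm d^rB_w(p)[y_1,\dots,y_r]$ is regular.*
3. *If $p'$ is a long state whose history ends with the separator, then $\nu(\mathcal A)^{-1/2}\,\Pi_{\mathcal A}(B_w(p)-p')$ is regular for every $w$.*

*Proof:* 1) We induct on the order of the derivative. Order zero follows from contraction. A derivative $f_t$ of positive order satisfies

$$f_{t+1}=\tanh'(h_t)\odot Wf_t+\text{lower-order terms},$$

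where $h_t$ is the preactivation and $\odot$ is the coordinatewise product. Each lower-order term is a bounded derivative of $\tanh$ times a product of images under $W$ of regular vectors. Thus $|f_{t+1}|\le\sqrt\rho\,|f_t|+O_\prec(1)$.

Let $\delta_t=\max_i|f_t-f_t^{(i)}|$. Subtracting the two recursions and using (9) gives

$$\delta_{t+1}\le\sqrt\rho\,\delta_t+O_\prec(N^{-1/8})\,(1+\sqrt d\,\delta_t).$$

Since $\sqrt d=O(N^{1/100})$, we obtain $\delta_t\prec N^{-1/8}$. On $\|W\|\le3$, each derivative is polynomially bounded in $N$, so a polynomial grid gives uniformity in $a$.

2) Average (6), for the block words with free parts $w,w'$, against $\chi_A(w)\chi_{A'}(w')$. The result is zero unless $A=A'$. In that case, only trees with $S\cap[\kappa,L)=A$ remain. Call the result $K_A(g)$. We claim that every derivative of positive order satisfies

$$\partial K_A(q,q,q)\prec\mu_A. \tag{10}$$

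By (2), differentiating a tree's weight $j$ times multiplies it by $O(V^j)$. Termwise differentiation is valid near $(q,q,q)$ in the cone: there are finitely many generations, and the slot weights have locally bounded moments by Cauchy–Schwarz.

If $\tau<L$, the weight depends on $g$ only through $Q_t,Q'_t$ with $t\le\tau$. The variance map has slope at most $m$ at its fixed point, so all derivatives of these variances at $(q,q,q)$ are $O(m^{L-\tau})$. Finally, $V$ has all moments and $\mu_A\ge c^L$, so trees with $V>N^\varepsilon$ contribute negligibly. This proves (10).

Apply (5) at $x=p+\sum a_jy_j$ and $x'=p+\sum a'_jy_j$. The error, as a function of $(a,a')$, is uniformly $O_\prec(\sqrt{d/N})$. By part 1, all of its derivatives are $O_\prec(1)$. The interpolation inequality

$$\|f\|_{C^j}\le C_{j,J}\,\|f\|_{C^0}^{1-j/J}\|f\|_{C^J}^{j/J},$$

with $J$ arbitrarily large, shows that every fixed derivative of the error is $O_\prec(\sqrt{d/N})$.

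The same argument applies when either computation has row $i$ removed, because this changes only one coordinate per step. After differentiating at zero, replacing $p^{(i)}$ by $p$ and the triple by $(q,q,q)$ costs $O_\prec(N^{-1/2})$.

Put $f=\Pi_{\mathcal A}\mathrm d^rB_w(p)[y_1,\dots,y_r]$. By the chain rule and (10), the four inner products between $f$ and $f^{(i)}$ are given, up to $O_\prec(N^{-2/5})$, by one $2r$-linear form of norm $O_\prec(\mu(\mathcal A))$. Each of its two groups of arguments is $(y_j)$ or $(y_j^{(i)})$. Telescoping in both groups gives

$$|f|^2\prec\mu(\mathcal A),\qquad |f-f^{(i)}|^2\prec\mu(\mathcal A)N^{-1/4}+N^{-2/5}.$$

For small $\zeta$, we have $\mu(\mathcal A)\ge N^{-1/50}$, and the $O(L2^\ell)$ additional queries are within the permitted length.

3) By (7), the coefficients of the nonconstant characters have inner products $q\nu_A\mathbf 1_{A=A'}+O_\prec(N^{-1/2})$. The constant coefficient has squared norm $O_\prec(m^\kappa)$. Removing a row changes each coefficient by $O_\prec(N^{-1/2})$. ∎

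### D. Many Blocks

Start from a long state, and read blocks $R,R-1,\dots,1$, where $R\ell=O(\log N)$. Thus $R$ is bounded as $N\to\infty$. The separator lengths are $k_j=k$ for $j\ge2$, while $k\le k_1=O(\ell)$. Write $B_j$ for the $j$th block map and $Z_j=Z_{k_j,k_j+\ell}(s)$.

Let $p_j$ be the state produced by a word of length $t_0$ consisting of letters $+1$ followed by the $j$th separator. Define $p_{R+1}$ in the same way, using the last $k$ letters of the starting history. Let $\eta_j$ be the output of block $j$ minus $p_j$, and let $\eta_{R+1}$ be the starting state minus $p_{R+1}$.

A random vector-valued function $F$ of the free words has *size $H$* if, for each $1\le n\le N$, it splits as $F_0+F_1$ such that

- the coordinates of $F_0$ lie in a function space of dimension at most $n$;
- $\max|F_1|^2\prec Hn^{1-\beta}$.

**Lemma 4**—

1. *For every word $v$ of length $O(\ell)$, possibly empty, $T_v(p_1+\eta_1)-T_v(p_1)$ has size $\min(1,2^{\beta\ell}m^{k_1})$.*
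2. *Let $x^\pm$ be starting states with the same last $k$ letters, and put $H=m^k\prod_jZ_j^\beta$. Then*
$$\eta_1^+-\eta_1^--\mathrm dB_1(p_2)\cdots\mathrm dB_R(p_{R+1})(x^+-x^-)$$
*has size $N^{-\varepsilon_0}H$.*

*Proof:* The vector $m^{-k/2}\eta_{j+1}$ is regular. By Lemma 3,

$$\eta_j=B_j(p_{j+1})-p_j+\sum_{r=1}^{r_0}\frac1{r!}\,\mathrm d^rB_j(p_{j+1})[\eta_{j+1},\dots,\eta_{j+1}]+O_\prec(m^{kr_0/2}).$$

Substitute these expansions into one another. Each multilinear map has polynomial norm. Choosing the orders successively large therefore makes the total error smaller than any prescribed power of $N$.

The result is a sum over a bounded number of rooted trees. A node at level $j\le R$ with $r\ge1$ children represents $\mathrm d^rB_j/r!$. A childless node at that level represents $B_j(p_{j+1})-p_j$. A node at level $R+1$ represents $\eta_{R+1}$.

At each node of level at most $R$, partition the characters into $O(\log N)$ families within which the weights differ by at most a factor of two. Use $\mu$ at nodes with children and $\nu$ at the others. Let $Z$ denote the sum of the $s$th powers of all weights at that node. A family $\mathcal A$ then has total weight at most $2Z^\beta(\#\mathcal A)^{1-\beta}$.

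Choose one family at each node, and let $n_1$ be the product of their cardinalities. The resulting term lies in the span of at most $n_1$ products of characters. Applying Lemma 3 from the leaves upward bounds its squared norm by

$$O_\prec\Big(n_1^{1-\beta}\prod_{\text{nodes}}Z^\beta\Big), \tag{11}$$

where a node at level $R+1$ contributes $m^k$ in place of $Z^\beta$.

There are only polylogarithmically many terms. Put a term in $F_0$ if $n_1$ is at most $n$ divided by their number, and in $F_1$ otherwise. It remains to bound the product in (11).

For part 1, expand $T_v$ as well, and use Lemma 3(1) at the new root. Every other node contributes $O_\prec(1)$ by (8). A node at level 1 also contributes $O_\prec(2^{\beta\ell}m^{k_1})$.

For part 2, the trees that do not reach level $R+1$ cancel. The tree that is a single path gives the subtracted term. Every remaining tree contains such a path, which contributes $O_\prec(H)$, and a further node, which contributes $O_\prec(N^{-\varepsilon_0})$. ∎

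*Proof of the upper bound in Theorem 1:* Choose $R\ell=O(\log N)$ with $\rho^{R\ell}\le N^{-\gamma}$, and take $k_1=k$. Replacing the starting state by a fixed long state costs $O(N^{-\gamma})$ in mean square.

There are $2^{Rk}\le N^{C\zeta}$ choices of separators. Apply Lemma 4(1) to each choice, and add the resulting function spaces and constants. The variational characterization of eigenvalues gives

$$\sum_{i>N^{C\zeta}n}\lambda_i\prec n^{1-\beta}.$$

Since $\lambda_1\le1$, $\beta=\gamma-O(\zeta)$, and $\zeta$ is arbitrary, it follows that $\lambda_n\prec n^{-\gamma}$. ∎

## V. Why They Decay No Faster

We first produce almost $N$ state directions on which $W$ has not yet been queried. For the smallest eigenvalue, we then propagate a candidate readout backward until it meets those directions. The unexposed Gaussian entries between the two families will outnumber the entropy of the readout.

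We use histories of total length $t_0$ consisting, in order, of

1. an arbitrary past;
2. a marker, made of $J=\ell_0+k+1$ letters $+1$ and then one letter $-1$;
3. a free *seed* of length $\ell_0=\lceil\sqrt{\log N}\rceil$, followed by $k$ letters $+1$;
4. blocks $R,\dots,1$, whose separators consist of letters $+1$;
5. in Sections V-C and V-D only, a *closing word* of length $O(\ell)$, no longer than $k_1$.

All the $p_j$ now equal one state $p$. A *reference trajectory* starts at $p$ and reads one block or one closing word. The $2^{\ell_0}$ states at the end of stage 3 are the *starting states*. Until $k_1$ is chosen in Section V-D, constants in exponents do not depend on it.

### A. One Unexplored Direction

Let $E_0$ be spanned by all states preceding the starting states and by the trajectory leading to $p$, including $p$.

**Lemma 5**—*W.o.p., two starting states satisfy $|P_{E_0}^\perp(x^+-x^-)|^2\ge N^{-o(1)}m^k$.*

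*Proof:* Consider all states from the end of the marker through the end of stage 3. Their histories agree at age $J$ and are pairwise distinct on ages $[0,J)$.

By Lemma 1, each pattern on $[0,J)$ occurs together with $S\subseteq[0,J]$ with probability at least $c^{J+1}$. Orthogonality of characters shows that the limiting Gram matrix in (7) is at least $c^{J+2}I$. There are $N^{o(1)}$ states, so w.o.p. their actual Gram matrix is at least half the limiting one.

Now keep only the contribution of $Y_k=1$ to (7). It factors into a positive semidefinite kernel on ages $[0,k)$, with diagonal at least $cm^k$, and the kernel of the remaining ages. By the preceding argument, the latter dominates $N^{-o(1)}$ times the indicator of agreement on ages $[k,J)$.

Each starting state is alone in its agreement class. Indeed, it has $-1$ at age $J-1$, the earlier states have $+1$ there, and the seeds are distinct. By the Schur product theorem, the starting states have Gram matrix at least $N^{-o(1)}m^kI$ modulo the other states under consideration.

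The rest of $E_0$ has dimension $O(\log^2N)$, which is much less than $2^{\ell_0}$. After projecting it out, some unit coefficient vector with sum zero therefore retains the bound. Some pair difference then retains it up to a factor $2^{-\ell_0}$. ∎

### B. Many Unexplored Directions

**Lemma 6**—*There is a constant $C_1$ with the following property. Given $2^\ell\le n_*\le N^{1-C_1\zeta}$, there are $R$ with $R\ell\le C\log N$, an integer $n\in[2^{-\ell}n_*,n_*]$, and lists $\Omega_j$ of free words with $\prod_j\#\Omega_j=8^Rn$, such that the following holds.*

*Let $X$ have as columns the states reached from $x^+$ and $x^-$ using $\prod_j\Omega_j$. An exploration with span $E$, of dimension $O_\prec(N^{1-C_1\zeta})$, determines $X$ and all reference trajectories. W.o.p.,*

$$\mathrm{sv}_{n'}(P_E^\perp X)\ge\Theta,\qquad n'=\lceil n/\log N\rceil,\qquad \Theta^2=N^{1-C\zeta}m^{k_1}n^{1-\gamma}. \tag{12}$$

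*The conclusion is unchanged if each list is multiplied letterwise by a fixed word.*

*Proof:* *Choice of lists.* For block $j$, of length $L=k_j+\ell$, equation (6) gives

$$G_j(w,w'):=\partial_{g_3}K(q,q,q)=\sum_A\mathbb E\big[Y_L;\,S\cap[k_j,L)=A\big]\chi_A(ww').$$

The coefficients dominate the probabilities defining $Z_j$, which lie between $c^{\ell+1}m^{k_j}$ and $m^L$. By pigeonholing, some $n_j$ of these probabilities lie in an interval $[\xi_j,2\xi_j]$ with $Z_j\prec n_j\xi_j^s$. Put $e_j=n_j\xi_j$. Lemma 1 and $\Psi(s)=O(\zeta)$ give

$$e^{c\ell}\le n_j\le2^\ell,\qquad Z_j^\beta n_j^{1-\beta}\prec e_j,\qquad m^L\le C^\ell e_j. \tag{13}$$

Take $R$ maximal with $n=n_1\cdots n_R\le n_*$.

Evaluate the $n_j$ selected characters at $8n_j$ independent uniform words. Their empirical Gram matrix differs from $I$ by at most $n_j/8$ in expected squared Frobenius norm. For some list $\Omega_j$, at least half of its eigenvalues are therefore at least $1/2$. On this list, there are at least $n_j/2$ orthogonal vectors $\phi$, of norm at most 1, with

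$$\phi^TG_j\phi'=e_j\mathbf 1_{\phi=\phi'}.$$

Multiplying the list by a word leaves $G_j$ unchanged.

*The exploration.* Query $E_0$, and select $x^\pm$ by Lemma 5. Along each sampled history, propagate both the true states and the linearized difference from Lemma 4(2). One step of the latter is $y\mapsto DWy$, where $D$ is the diagonal matrix of values of $\tanh'$ on the reference trajectory.

Proceed one letter per round. Advance all reference trajectories from the start. They run one round ahead, because $Wp$ is already known. Form $E_{t+1}$ by adding to $E_t$

- the current true and reference states;
- the current linearized vectors $y$;
- the vectors $DWP_{E_t}y$.

All of these are known from the answers on $E_t$. The final dimension $d$ satisfies the stated bound.

Write $f=P_{E_t}^\perp y$. Its successor is $f_+=P_{E_{t+1}}^\perp DWf$. Given the answers on $E_t$, the matrix $P_{E_{t+1}}^\perp D$ is fixed, while $Wf$ is centered Gaussian. Concentration of Gaussian quadratic forms gives

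$$\langle f_+,f'_+\rangle=\frac{\rho^2}N\operatorname{tr}\big(DP_{E_{t+1}}^\perp D'\big)\langle f,f'\rangle+O_\prec(N^{-1/2})|f||f'|. \tag{14}$$

This also holds for fixed linear combinations of samples that share the current block word.

By Lemma 2, the trace factor equals the corresponding factor in the chain rule for $G_j$, up to $O_\prec(d/N+N^{-1/2})$. Those factors lie in $[0,m]$. After a whole block, the inner product is thus

$$\widetilde G_j(w,w')\langle f,f'\rangle+O_\prec(m^LN^{-1/2})|f||f'|,$$

where $f,f'$ are the vectors entering the block. Here $\widetilde G_j$ does not depend on $f,f'$, and $\widetilde G_j-G_j\prec m^L(d/N+N^{-1/2})$ entrywise.

*The Gram matrix.* Normalize the initial vector $f$. After each block, take the combinations $\phi$ and divide by $\sqrt{e_j}$. By (13), the final Gram matrix is

$$\bigotimes_j(I+\mathcal E_j)+\mathcal E,$$

where $\|\mathcal E_j\|\prec C^\ell(d/N+N^{-1/2})$ and the entries of $\mathcal E$ are $O_\prec(C^\ell N^{-1/2})$. The factor $C^\ell$ is not compounded, because later blocks multiply an earlier error only by entries of $I+\mathcal E_j$.

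For large $C_1$, we have $\|\mathcal E_j\|=o(1)$ and $\|\mathcal E\|_F^2=o(n)$. The projected matrix of linearized differences therefore has at least $n2^{-R-1}$ singular values whose squares exceed $N^{1-o(1)}Hn^{1-\beta}$.

By Lemma 4(2), the square of the $(2n'+1)$th singular value of the nonlinear correction is $O_\prec(N^{1-\varepsilon_0}Hn^{1-\beta})$. Weyl's inequality transfers the lower bound to the true differences, and hence to $X$. Finally, Lemma 1 gives $H\ge N^{-C\zeta}m^{k_1}$, since $Rk$ and $R\ell|\Psi(s)|$ are $O(\zeta\log N)$. ∎

To pass from samples to $\Sigma$, let $\widehat\Sigma$ be the average of $xx^T/N$ over all seeds, sampled blocks, and closing words, if present. Choose the past and the multiplier of each list uniformly at random. Every sampled free word is then uniform, and only $O(\zeta\log N)$ letters have been prescribed. Therefore

$$\Sigma\succeq N^{-O(\zeta)}\,\mathbb E_{\text{past, multipliers}}\,\widehat\Sigma. \tag{15}$$

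W.o.p., our estimates hold for at least half of these choices.

*Proof of the lower bound away from the last eigenvalues:* Take $k_1=k$ and no closing word. The sum of a fixed number of smallest eigenvalues is concave, so (12) and (15) give

$$\sum_{i>n'/2}\lambda_i\ge N^{-C\zeta}n^{1-\gamma}.$$

By the upper bound, the terms with $i>N^{C'\zeta}n$ contribute less than half of this when $C'$ is large. Thus $\lambda_{\lceil n'/2\rceil}\ge N^{-O(\zeta)}n^{-\gamma}$. Taking $n_*=2^{\ell+1}i\log N$ proves

$$\lambda_i\ge N^{-O(\zeta)}i^{-\gamma}\qquad(i\le N^{1-C\zeta}). \tag{16}$$

∎

### C. Propagating a Readout Backward

Now take $n_*=N^{1-C_1\zeta}$. Choose $\ell'=O(\ell)$ so that $M=2^{\ell'}$ satisfies $Mn'\ge8N^{1+\zeta}$. A closing word consists of $\omega\in\{\pm1\}^{\ell'}$ followed by two letters $+1$. Its ages run from 0 to $L'=\ell'+1$.

Let $D_t(\omega)$ be the diagonal matrix of values of $\tanh'$ at age $t$ on its reference trajectory. For a unit vector $a'$, put

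$$\psi_0(\omega)=D_0(\omega)a',\qquad \psi_{t+1}(\omega)=D_{t+1}(\omega)W^T\psi_t(\omega).$$

Let $U$ be the span of all $\psi_t(\omega)$ with $t<L'$.

**Lemma 7**—*There are a constant $C_2$ and an event $\mathcal G_1$, holding w.o.p., with the following property. For each fixed constant $C_3>0$ and each unit vector $a$, one can choose a deterministic unit vector $a'$ and a number $r_a$ satisfying either*

$$\|a-a'\|\le N^{-C_3\zeta},\quad r_a=N^{-C_2\zeta},\qquad\text{or}\qquad a'=a,\quad r_a=N^{-(C_2+2C_3)\zeta}.$$

*On $\mathcal G_1$, outside an event of probability $e^{-N^{1+\zeta}}$, the matrix with columns $P_U^\perp\psi_{L'}(\omega)$ has at least $M/4$ singular values of size at least $r_a$.*

*Proof:* *The diagonal matrices.* Reference preactivations have bounded mean square, so at least half the diagonal entries of each $D_t(\omega)$ exceed a constant. Removing one row, as in (9), shows that each coordinate of such a preactivation is within $o(1)$ of $\pm b_i$ plus a conditionally Gaussian variable of bounded variance. Thus w.o.p. all coordinates are at most $(\log N)^{3/4}$ in absolute value, and every diagonal entry is at least $N^{-o(1)}$.

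Put $k_0=\lfloor N/\log^2N\rfloor$. We claim that w.o.p., for $t\in\{0,1\}$ and every unit $\phi\in\mathbb R^M$,

$$\Big|\sum_\omega\phi_\omega D_t(\omega)_{ii}\Big|\ge N^{-C\zeta}\quad\text{for all but }k_0/2\text{ indices }i. \tag{17}$$

Apply Lemma 2 to the exploration of the reference trajectories alone. By (7) and Lemma 1, the Gaussian vector $(h(\omega))_\omega$ has covariance at least $N^{-C\zeta}I$. Condition on all its coordinates except one with $|\phi_\omega|\ge M^{-1/2}$.

On $|h|\le(\log N)^{3/4}$, the preimage under $\tanh'$ of an interval of length $\delta$ has measure at most $N^{o(1)}\sqrt\delta$. Up to a superpolynomially small term, it follows that

$$\Pr\Big(\Big|\sum_\omega\phi_\omega\tanh'h(\omega)\Big|\le\delta\Big)\le N^{C\zeta}\sqrt\delta.$$

A suitable $\delta=N^{-O(\zeta)}$ makes this at most $N^{-\zeta}$. A Lipschitz cutoff and a net for $\phi$ in Lemma 2 now give (17). Condition from here on the exploration of Lemma 6, which determines all these matrices.

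We will use a Gaussian small-ball bound. Suppose that half the entries of a diagonal matrix $D$ exceed $\delta$ in absolute value, and that $U'$ has dimension $o(N)$. Then $P_{U'}^\perp DP_E^\perp$ has at least $N/4$ singular values above $\delta$. For a standard Gaussian vector $z$ and any fixed $y$, a sufficiently small $c$ therefore gives

$$\Pr\big(\operatorname{dist}(y+N^{-1/2}DP_E^\perp z,\,U')\le c\delta\big)\le e^{-N}. \tag{18}$$

*Incompressible readouts.* Suppose $a$ is farther than $N^{-C_3\zeta}/4$ from every $k_0$-sparse vector. It then has $k_0$ coordinates of magnitude at least $N^{-C_3\zeta-1/2}/4$. Take $a'=a$. By (17), the matrix with columns $\psi_0(\omega)$ has smallest singular value at least $N^{-(C+C_3)\zeta}$.

*Compressible readouts.* Otherwise, choose $a'$ within $N^{-C_3\zeta}$ of $a$ in a fixed $N^{-1}$-net of the $k_0$-sparse unit vectors. This net has $e^{o(N)}$ points.

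Fix a unit $\phi$, choose $\omega_*$ with $|\phi_{\omega_*}|\ge M^{-1/2}$, and let $y$ be the unit vector along $\psi_0(\omega_*)$. Conditional also on $W^T$ restricted to $y^\perp$,

$$\sum_\omega\phi_\omega\psi_1(\omega)=\text{a known vector}+\Big(\sum_\omega\phi_\omega\,\big(y^T\psi_0(\omega)\big)D_1(\omega)\Big)\rho N^{-1/2}P_E^\perp z .$$

The coefficient vector in parentheses has norm at least $M^{-1/2}N^{-o(1)}$. Apply (17) and (18), and take a union bound over $a'$ and a net for $\phi$. W.o.p., for every $a'$ in the net, the vectors $\psi_1(\omega)$ have smallest singular value at least $N^{-C\zeta}$ modulo the span of the $\psi_0(\omega)$. Include this event, the preceding w.o.p. events, and $\|W\|\le3$ in $\mathcal G_1$.

*Propagation.* Order the vectors $\psi_t(\omega)$ first by $t$ and then by $\omega$, and query $W^T$ on those with $t<L'$ in that order. Let $d_t(\omega)$ be the distance of $\psi_t(\omega)$ from the span of its predecessors.

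When $\psi_t(\omega)$ is queried, all predecessors of $\psi_{t+1}(\omega)$ are known. The answer is a known vector plus $\rho\,d_t(\omega)N^{-1/2}P_E^\perp z$. By (18), $d_{t+1}(\omega)\ge c\,d_t(\omega)$, except with conditional probability $e^{-N}$.

The probability of more than $M/2$ failures is at most $2^{ML'}e^{-NM/2}\le e^{-N^{1+\zeta}}$. Otherwise, $M/2$ of the words retain their initial lower bound up to a factor $c^{L'}$.

The volume spanned by the corresponding vectors $P_U^\perp\psi_{L'}(\omega)$ is at least $\prod d_{L'}(\omega)$. Their matrix has norm at most $3^{L'}\sqrt M$. At least half its singular values are therefore at least $\min d_{L'}(\omega)^2/(3^{L'}\sqrt M)$, as required. ∎

### D. The Smallest Eigenvalue

*Completion of the proof of Theorem 1:* Apply the closing word to the columns of $X$. Let $X_t(\omega)$ be the matrix obtained after reading the letter of age $t$, so that $X_{L'+1}(\omega)=X$. Put

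$$n_0=\Big\lfloor\frac{n'}{4M(L'+1)}\Big\rfloor,\qquad \varepsilon_1=N^\zeta m^{k_1/2}.$$

Let $\mathcal G$ be the event that $\mathcal G_1$ and (12) hold and that, for all $t$ and $\omega$,

- $\mathrm{sv}_{n_0+1}(X_t(\omega))\le N^{C\zeta}\Theta$;
- every preactivation during the closing word is within $\varepsilon_1$ of its reference value in $\|\cdot\|_\infty$.

The first condition holds w.o.p. by Lemma 4(1), applied to each starting state with dimension $n_0/5$. The second holds w.o.p. by regularity of differences of long states. The event $\mathcal G$ does not depend on a readout.

Fix a unit vector $a$, and put

$$\Phi(a)^2=\sum_\omega\|a^TX_0(\omega)\|^2 .$$

Condition on the forward and backward explorations, and suppose that (12) and the conclusion of Lemma 7 hold. Let $\mathcal U\subseteq U^\perp$ and $\mathcal V\subseteq E^\perp$ be the corresponding leading left singular spaces, of dimensions $M/4$ and $n'$.

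Conditionally, $W_1=P_{\mathcal U}WP_{\mathcal V}$ is a Gaussian block independent of $W_0=W-W_1$. Condition on $W_0$ too.

*Removing the large directions.* The matrices $X_t(\omega)$ depend on $W_1$, so we locate their large singular directions by an approximate computation. Start from $\widetilde X_{L'+1}=X$ and, for each $\omega$, set

$$\widetilde X_t=\tanh\big(W_0\widetilde X_{t+1}+W_1\widetilde P_{t+1}\widetilde X_{t+1}+u_t\,b\mathbf 1^T\big).$$

Here $u_t$ is the letter of age $t$, and $\widetilde P_{t+1}$ projects onto the $2n_0$ leading left singular vectors of $\widetilde X_{t+1}$.

This computation queries $W_1$ on at most $n'/2$ vectors in total. Let $\mathcal V'$ be the subspace of $\mathcal V$ orthogonal to them. Given the answers, $P_{\mathcal U}WP_{\mathcal V'}$ is still Gaussian, with at least $Mn'/8\ge N^{1+\zeta}$ independent coordinates.

On $\mathcal G$, we have $\|W_1\|_F\le3\sqrt M$. By Weyl's inequality, the errors $\epsilon_t=\|X_t-\widetilde X_t\|_F$ satisfy

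$$\epsilon_t\le3\epsilon_{t+1}+3\sqrt M\Big(N^{C\zeta}\Theta+\frac{\epsilon_{t+1}}{\sqrt{n_0}}\Big).$$

Since $M=o(n_0)$ and $L'=O(\ell)$, it follows that $\epsilon_t\le N^{C\zeta}\Theta$. Hence, on $\mathcal G$,

$$\|P_{\mathcal V'}X_t(\omega)\|\le N^{C\zeta}\Theta\qquad(1\le t\le L'+1). \tag{19}$$

*Comparing two reservoirs.* Let $W,W'\in\mathcal G$ agree with everything on which we have conditioned. Their difference satisfies $\Delta=P_{\mathcal U}\Delta P_{\mathcal V'}$. They have the same matrix $X$, the same reference trajectories, and the same backward vectors. Moreover,

$$X_t-X'_t=\overline D_t\odot\big(W(X_{t+1}-X'_{t+1})+\Delta X'_{t+1}\big),$$

where the entries of $\overline D_t$ are divided differences of $\tanh$. By (19), $\|X_t-X'_t\|_F\le N^{C\zeta}\Theta\|\Delta\|_F$.

Each column of $\overline D_t$ is within $\varepsilon_1$, coordinatewise, of the diagonal of $D_t(\omega)$. Replace it by that diagonal, and replace $a$ by $a'$. We obtain

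$$a^T(X_0-X'_0)(\omega)=\sum_{t=0}^{L'}\psi_t(\omega)^T\Delta X'_{t+1}(\omega)+\text{error}.$$

For a constant $C_4$ independent of $C_3$ and $k_1$, the Euclidean norm of the error over all $\omega$ is at most

$$(\varepsilon_1+\|a-a'\|)\,N^{C_4\zeta}\,\Theta\,\|\Delta\|_F .$$

The terms with $t<L'$ vanish, because $\mathcal U\perp U$. The remaining term $\psi_{L'}(\omega)^T\Delta X$ has total norm at least $r_a\Theta\|\Delta\|_F$.

Choose $C_3=C_2+C_4+1$. Then choose $k_1=O(\ell)$ so that $k_1>L'$ and $\varepsilon_1\le N^{-(C_2+2C_3+C_4+1)\zeta}$. In both cases of Lemma 7,

$$\Big(\sum_\omega\|a^T(X_0-X'_0)(\omega)\|^2\Big)^{1/2}\ge\tfrac12\,r_a\Theta\,\|\Delta\|_F. \tag{20}$$

*The union bound.* By (20), the values of the remaining Gaussian block for which $\mathcal G$ holds and $\Phi(a)\le r_a\Theta/4$ form a set of Frobenius diameter at most 1. The block has $d_1\ge N^{1+\zeta}$ coordinates, each of variance $\rho^2/N$. This set therefore has probability at most

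$$(CN/d_1)^{d_1/2}\le e^{-N^{1+\zeta}}.$$

The function $\Phi$ has polynomial Lipschitz constant, and $r_a\Theta$ is at least an inverse power of $N$. A net of $e^{O(N\log N)}$ unit vectors thus suffices. Including the exceptional events of Lemma 7, we conclude that w.o.p.

$$\inf_{\|a\|=1}\Phi(a)\ge N^{-O(\zeta)}\Theta .$$

Consequently,

$$\lambda_{\min}(\widehat\Sigma)\ge\frac{N^{-O(\zeta)}\Theta^2}{N\,2^{\ell_0}8^RnM}\ge N^{-\gamma-O(\zeta)}.$$

By (15), $\lambda_N\ge N^{-\gamma-O(\zeta)}$. This covers the indices omitted from (16). Since $\zeta$ is arbitrary, Theorem 1 follows. ∎

## VI. Conclusion

The state correlation matrix of a Gaussian tanh reservoir follows one power law from its first eigenvalue to its last, up to factors $N^{o(1)}$. Its eigenvalue spread is $N^{\gamma+o(1)}$, where $1/\gamma$ is the zero of the function $\Psi$ in (3). The same exponent determines the training curve in Corollary 1.

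The theorem is asymptotic and assumes Gaussian weights and binary inputs. For $\rho\ge1/2$, it covers observation times up to $\sqrt N$. We have not proved that the Bernoulli and sparse reservoirs of [5] share the exponent.
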